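# A Dimension-Free Likelihood Threshold for Credal Classification with Discrete Bayesian Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

A likelihood-based credal classifier keeps the models whose normalised likelihood is at least $\alpha$, and rejects a class when another class is more probable under all of them. We ask how $\alpha$ must be chosen for these rejections to be reliable. The model is a discrete Bayesian network with a given, correct graph, learned from $n$ independent complete observations. We show that the likelihood-based naive credal classifier has no positive threshold that is reliable for every number of features. We then add one observation of unspecified value to each row of each conditional probability table. With this padded likelihood, for every network and every fixed instance, complete or not, a given dominance is wrongly asserted with probability at most $\delta$ whenever

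$$\log(1/\alpha)\ \ge\ 1+\Big(\sqrt{\log(2n+1)}+\sqrt{\log(1/\delta)}\Big)^2 .$$

The threshold does not depend on the graph, the number of parameters, or their values. For this likelihood, the order $\log n$ is also necessary in the worst case. For complete instances we obtain a closed formula. If the graph is also perfect, as naive and tree-augmented graphs are, the error probability is at most $\alpha$ itself.

**Keywords.** Credal classification, Bayesian networks, profile likelihood, imprecise Dirichlet model, finite-sample coverage.

## 1 Introduction

A credal classifier may return several classes when the data do not support a single one. Its purpose is that the comparisons it does make can be trusted. The naive credal classifier [23] pursues this aim through the imprecise Dirichlet model (IDM, [20]), which protects against the choice of the prior.

Antonucci, Cattaneo and Corani [3] proposed an alternative, the *likelihood-based naive credal classifier* (LNCC). It retains the naive Bayes models whose normalised likelihood reaches a threshold $\alpha$, with the unlabelled instance included in the likelihood. They chose the default threshold empirically, and named richer graphs and incomplete data among the directions for further work. The approach has since been carried to general Bayesian networks [4] and to neural predictors [9, 10], where the coverage of the true class probabilities is assessed experimentally.

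Existing theory gives two very different answers to the question of how to choose $\alpha$. By Wilks' theorem [22], a constant threshold suffices for one smooth query. This is a limit for a fixed model, and it can fail when the dimension grows [15]. Normal approximations for network queries [18] are likewise asymptotic. Alternatively, the threshold can be set so as to cover the whole parameter, for which finite-sample bounds exist [1]. Then $\log(1/\alpha)$ is proportional to the number of parameters, which in a Bayesian network is often larger than the sample size.

Two recent lines of work give other finite-sample guarantees. Universal inference [21] and its refinement [14] apply to any model. They require a density fitted on a separate sample, and the split likelihood ratio loses power as the number of nuisance parameters grows [17]. Closest to our results, Ming et al. [13] proved that the nonparametric likelihood ratio for a one-sided hypothesis on a bounded mean falls below $\alpha$ with probability at most $\alpha$. This covers unconditional queries on one unrestricted distribution. A posterior probability in a network is instead a ratio of polynomials of unbounded degree, whose arguments are estimated from samples of random, dependent sizes.

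We show that a threshold independent of the network exists after a small change to the likelihood. Each row of each table receives one extra observation of unspecified value, as in the IDM. The following table lists the values of $\log(1/\alpha)$ that keep the probability of a false dominance below a fixed $\delta$, uniformly over networks. It assumes a correct graph and $n$ independent complete observations.

| Likelihood | Graphs | Instances | $\log(1/\alpha)$ |
|---|---|---|---|
| plain, or as in the LNCC | naive | complete | no finite value suffices ($n$ large) |
| padded | all | all | order $\log n$ is sufficient and necessary |
| padded | all | complete | $O(\log\log n)$ suffices |
| padded | perfect | complete | $\log(1/\delta)$ suffices |

The second line is the main result. To our knowledge, no finite-sample threshold independent of the number of features was known even for the naive graph.

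Section 2 fixes the notation and Section 3 defines the padded likelihood. Section 4 states the guarantees, and Section 5 gives two counterexamples. Section 6 concludes. All proofs are in the appendix.

## 2 Bayesian Network Classifiers

### 2.1 Precise Classifiers

Let $C$ be the class variable and $F_1,\dots,F_m$ the features. Each takes finitely many values, and at least two. A directed acyclic graph over these variables is fixed in advance. The class may be any of its nodes.

A *row* $w$ is a variable together with a configuration of its parents. A quantification $\theta$ assigns a mass function $\theta_w=(\theta_{wi})_i$ to each row. It defines a joint distribution $P_\theta$, with expectation $E_\theta$. We write $\Theta$ for the set of strictly positive quantifications.

Throughout, the data are $n\ge1$ independent complete observations from $P_{\theta^*}$, with $\theta^*\in\Theta$. The symbols $\mathbb P$ and $\mathbb E$ refer to this sampling. Let $n_{wi}$ be the count of value $i$ in row $w$, let $n_w=\sum_i n_{wi}$, and let $\hat\theta_{wi}=n_{wi}/n_w$. If $n_w=0$, we take $\hat\theta_w$ uniform. Logarithms are natural.

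An *instance* $\mathbf f$ gives values to some of the features, and the others are marginalised. It is *complete* if it gives values to all of them. Two classes $c'$ and $c''$ are compared through the posterior odds

$$r(\theta):=\frac{P_\theta(c',\mathbf f)}{P_\theta(c'',\mathbf f)},\qquad r^*:=r(\theta^*).$$

### 2.2 Credal Classifiers

Given a set of quantifications, $c'$ *dominates* $c''$ if the infimum of $r$ over that set exceeds one. The classifier returns the undominated classes [19]. A dominance is *false* if $r^*\le1$.

With KL denoting relative entropy, the normalised likelihood is

$$lik(\theta)=\exp\Big(-\sum_w n_w\,\mathrm{KL}(\hat\theta_w\,\|\,\theta_w)\Big).$$

The *plain* likelihood-based classifier uses the set $\{lik\ge\alpha\}$. The LNCC first multiplies $lik$ by $P_\theta(c',\mathbf f)+P_\theta(c'',\mathbf f)$ and normalises again. We always take $\alpha\in(0,1)$ and write $\beta:=\log(1/\alpha)$.

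## 3 Likelihood-Based Learning with Padded Counts

The logarithm of an estimated chance has a small bias. Over many features these biases can accumulate faster than a likelihood region widens. We compensate by allowing each row one more observation.

**Definition 1.** *The padded likelihood is $\pi(\theta):=\prod_w\pi_w(\theta_w)$, where*

$$\pi_w(q):=\max_\tau\ \exp\Big(-(n_w+1)\,\mathrm{KL}\Big(\frac{n_{w\cdot}+\tau}{n_w+1}\,\Big\|\,q\Big)\Big) \tag{1}$$

*and $\tau$ ranges over all mass functions on the values of the row. The lower odds at level $\alpha$ are*

$$\underline r_\alpha:=\inf\{r(\theta):\theta\in\Theta,\ \pi(\theta)\ge\alpha\}.$$

Thus $\pi_w(q)$ is the normalised likelihood of $q$ after the extra observation has been distributed in the way most favourable to $q$. The set $\{\pi=1\}$ is the credal network learned by a separate IDM with $s=1$ in each row. Lowering $\alpha$ enlarges that network according to the likelihood.

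Taking $\tau=q$ in (1) and using the convexity of KL gives $\pi\ge lik$, row by row. It also gives $\pi_w\equiv1$ when $n_w=0$.

The padding does not make the classifier vacuous.

**Proposition 1.** *Suppose that $n_w\ge N$ and $\hat\theta_{wi}\ge\gamma$ for all $w,i$, and that $1/N+\sqrt{\beta/(2N)}\le\gamma/2$. Then, for every instance and every $\theta$ with $\pi(\theta)\ge\alpha$,*

$$\big|\log r(\theta)-\log r(\hat\theta)\big|\le\frac4\gamma\left(\frac{m+1}{N}+\sqrt{\frac{(m+1)\beta}{2N}}\right).$$

## 4 Reliability of the Padded Classifier

### 4.1 Arbitrary Instances

The general results follow from one inequality. It says that, on average, some quantification has both a high padded likelihood and a query value not much above the true one.

**Theorem 1.** *Let $a$ and $b$ be real functions of the variables of the network, with $b\ge0$ and $b\not\equiv0$, and let $Q(\theta):=E_\theta a/E_\theta b$. Let $\eta\in(0,1)$ and $\rho:=\eta/(1-\eta)$. For every $y>Q(\theta^*)$,*

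$$\mathbb E\left[\inf_{\theta\in\Theta:\,Q(\theta)<y}\ \frac{1}{(y-Q(\theta))^{\rho}\,\pi(\theta)^{\eta}}\right]\le\frac1{(y-Q(\theta^*))^{\rho}}. \tag{2}$$

The constant in (2) is one, so no loss accumulates over the rows. This leads to our main result.

**Theorem 2.** *For every network, instance and pair of classes, and every $\delta\in(0,1)$,*

$$\beta\ge1+\Big(\sqrt{\log(2n+1)}+\sqrt{\log(1/\delta)}\Big)^2\quad\Longrightarrow\quad\mathbb P(\underline r_\alpha>r^*)\le\delta. \tag{3}$$

*The same holds when $c'$ and $c''$ are disjoint nonempty sets of classes.*

In particular, a false dominance has probability at most $\delta$. A given most probable class is rejected with probability at most $(|\mathcal C|-1)\delta$, where $\mathcal C$ is the set of classes. Comparing a class with its complement shows that its lower and upper posterior probabilities enclose the true one with probability at least $1-2\delta$. These statements concern an instance fixed in advance or drawn independently of the data. They are not simultaneous over instances.

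**Example 1.** *For $n=1000$ and $\delta=0.05$, the value $\beta=21.2$ is enough for every network. A likelihood region covering the whole parameter needs, asymptotically, about $\beta=5000$ for a network with $10^4$ free parameters.*

The gain is visible for the naive graph. With the threshold in (3) and $\gamma,\delta$ fixed, Proposition 1 shows that the interval for $\log r$ shrinks to a point when $m\log n=o(N)$. With $\beta$ of order $m$, every chance can move by order $N^{-1/2}$ at once, and for a complete instance one needs $m=o(\sqrt N)$.

The term $\log n$ disappears if the likelihood is used as a penalty, as in the data-driven expectations of Cohen [6].

**Corollary 1.** *For a real function $u$ of the variables, let*

$$\underline E(u\,|\,\mathbf f):=\inf_{\theta\in\Theta}\big\{E_\theta(u\,|\,\mathbf f)-\log\pi(\theta)\big\}.$$

*Then $\mathbb E\exp\big(\underline E(u\,|\,\mathbf f)-E_{\theta^*}(u\,|\,\mathbf f)\big)\le1$.*

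These results also cover one kind of incomplete data set. Suppose that the pattern of missing entries is independent of the values, and that each table is counted from the records in which its variable and all its parents are observed. Conditionally on the pattern, the proofs of Theorems 1 and 2 and Corollary 1 apply unchanged to the function $\pi$ built from these counts.

### 4.2 Complete Instances

For a complete instance the padding can be specified in advance. Let $lik''$ be the normalised likelihood of the data together with the single observation $(c'',\mathbf f)$, and let

$$\underline r''_\alpha:=\inf\{r(\theta):\theta\in\Theta,\ lik''(\theta)\ge\alpha\}.$$

The LNCC includes the instance with a missing label. Here the instance carries the label of the class we are trying to reject. Since $lik''\le\pi$, we have $\underline r_\alpha\le\underline r''_\alpha$, so the error bounds below also hold for $\underline r_\alpha$.

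The configuration $(c',\mathbf f)$ selects one cell in each table. Let $k_0'$ be the count of the selected cell in the table of $C$. For each child $F_j$ of $C$, let $k_j'$ be the count of the selected cell and $n_j'$ the total of its row. Define $k_0'',k_j'',n_j''$ in the same way from $(c'',\mathbf f)$. Put $k:=\min\{k_0',\min_jk_j'\}$ and

$$R(t):=\frac{k_0'-t}{k_0''+1+t}\ \prod_j\ \frac{k_j'-t}{n_j'-t}\cdot\frac{n_j''+1+t}{k_j''+1+t},\qquad0\le t<k, \tag{4}$$

where $j$ ranges over the children of $C$. Each factor is nonincreasing, and the first is strictly decreasing.

A graph is *perfect* if the parents of every node are pairwise adjacent. Naive and tree-augmented naive graphs [7] are perfect.

**Theorem 3.** *Let the instance be complete, and write $\log^+x=\max\{\log x,0\}$.*

*(i) For every graph and every $y>0$,*

$$\sup\{lik''(\theta):r(\theta)\le y\}=\exp\Big(-\int_0^k\log^+\frac{R(t)}{y}\,dt\Big). \tag{5}$$

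*(ii) For every graph, $\ \mathbb P(\underline r''_\alpha>r^*)\le e\,\alpha\,\big(1+(1+\beta)\log n\big)$.*

*(iii) For every perfect graph, $\ \mathbb P(\underline r''_\alpha>r^*)\le\alpha$.*

Part (i) adapts the modified counts of [3, 5], a device also used by Madansky [11] for series systems. The new content is in (ii) and (iii). The proof of (iii) conditions on a line of count tables, as do classical exact tests for products of parameters [8].

**Example 2.** *Consider the data of Example 2 in [3]. The class and the single feature are Boolean, the pair $(c,f)$ occurs five times, and each other pair occurs once. For $c$ against $\neg c$ given $f$, we get $R(t)=(5-t)/(2+t)$, and (5) equals $0.515$ at $y=1$. If all counts are multiplied by four, it equals $0.0081$. By (iii), both numbers are valid p-values for the hypothesis $r^*\le1$.*

### 4.3 Computational Complexity

Apart from the case of equality, dominance under $lik''$ holds exactly when (5) is below $\alpha$ at $y=1$. The point where $R$ crosses one can be found by bisection, and the integral is a sum of $O(m)$ terms of the form $x\log x$. With a fixed number of bisection steps, a complete instance is classified from its counts in $O(m|\mathcal C|^2)$ operations, as for the LNCC. For incomplete instances, $\underline r_\alpha$ is in general the value of a nonconvex problem, and we claim no efficient algorithm.

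## 5 Counterexamples

### 5.1 Classifiers without Padding

Without padding, no threshold depending only on the sample size is reliable.

**Theorem 4.** *Fix $n$ and $\alpha\in(0,1)$, and let $B$ be binomial with parameters $n$ and $1/4$. There is a sequence of naive Bayes models, with two classes, $m\to\infty$ binary features and a complete instance, such that $r^*\to0$ and*

$$\liminf_{m\to\infty}\ \mathbb P(c'\text{ dominates }c'')\ \ge\ \mathbb P(2\le B<n/2).$$

*This holds both for the LNCC and for the plain likelihood-based classifier.*

The right-hand side exceeds $0.999$ at $n=50$ and tends to one with $n$. The failure does not come from the zero counts discussed in [3]. In the construction, each feature value of the instance is observed in both classes.

### 5.2 Thresholds of Smaller Order

One might hope that Theorem 3 extends to all instances. In fact the order $\log n$ in Theorem 2 cannot be lowered.

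**Theorem 5.** *There is a constant $c>0$ with the following property. For every large $n$ there are a binary polytree with $O(n\log n)$ free parameters, a quantification $\theta^*\in\Theta$ and an incomplete instance such that $r^*<1$ and, for $\alpha=n^{-c}$,*

$$\mathbb P(\underline r_\alpha>1)\to1\qquad(n\to\infty).$$

The same conclusion follows for all larger $\alpha$. The construction uses about $\log n$ features that are unobserved in the instance. Each contributes a bias that the padding is too small to absorb.

## 6 Conclusions and Outlooks

With one unspecified observation per row, likelihood-based credal classification has a finite-sample error guarantee in every correctly specified discrete Bayesian network. The required value of $\log(1/\alpha)$ has worst-case order $\log n$, whatever the number of parameters. For complete instances on naive and tree-augmented graphs, giving the instance the rival label makes $\alpha$ itself a significance level.

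We have not determined the best constant in front of $\log n$, or whether the dependence on $n$ in Theorem 3(ii) is needed. Graphs learned from the same data, misspecified graphs and continuous features are not covered.

## Appendix

We write $x^{\underline i}=x(x-1)\cdots(x-i+1)$ and $x^{\overline i}=x(x+1)\cdots(x+i-1)$.

Theorem 1 is proved by iterating a one-dimensional inequality, in the manner of Maurey's infimum-convolution argument [12]. The one-dimensional step uses estimators of powers of a parameter, which also appear in [13]. It also uses a differential-equation comparison of the kind familiar from bounds on Bessel ratios [2].

**Lemma 1.** *Let $0<z_*<\bar z$. Let $L$ be binomial with $N\ge0$ trials and success odds $z_*$. Let $\ell(z)$ be $z^L(1+z)^{-N-1}$ divided by its supremum over $z>0$. With $\eta,\rho$ as in Theorem 1,*

$$\mathbb E\inf_{0<z<\bar z}(\bar z-z)^{-\rho}\ell(z)^{-\eta}\le(\bar z-z_*)^{-\rho}.$$

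*Proof.* Put $K=N-L$. For $i\le l\le N$,

$$\mathbb P(L=l)\,\frac{l^{\underline i}}{(N-l+1)^{\overline i}}=z_*^i\,\mathbb P(L=l-i).$$

Summing over $l$ gives, for every integer $i\ge0$,

$$\mathbb E\,\frac{L^{\underline i}}{(K+1)^{\overline i}}\le z_*^i. \tag{6}$$

Define

$$G(s):=\sum_{i=0}^L\frac{L^{\underline i}}{(K+1)^{\overline i}}\,\frac{s^i}{i!},\qquad I:=\frac1{\Gamma(\rho)}\int_0^\infty s^{\rho-1}e^{-s\bar z}G(s)\,ds.$$

By (6), $\mathbb EG(s)\le e^{sz_*}$ for $s\ge0$, so $\mathbb EI\le(\bar z-z_*)^{-\rho}$. It remains to show that the infimum in the lemma is at most $I$ for each value of $L$. If $L=0$, then $I=\bar z^{-\rho}$, and we let $z\downarrow0$. Assume now that $L\ge1$.

*Step 1: comparison with the likelihood.* Up to a constant factor, $G(-x)$ is the Laguerre polynomial of degree $L$ and parameter $K$. Its zeros $x_1,\dots,x_L$ are real and positive [16, Theorem 3.3.1 and Section 5.1]. Hence

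$$\phi(s):=\log G(s)=\sum_i\log(1+s/x_i)$$

satisfies $\phi(0)=0$, $\phi'>0$, $\phi''\le0$ and $\phi'''\ge0$ on $[0,\infty)$.

Comparing coefficients gives $sG''+(K+1+s)G'=LG$. Since $G''/G=\phi''+\phi'^2\le\phi'^2$,

$$s\,\phi'(s)^2+(K+1+s)\,\phi'(s)\ge L.$$

Let $z(s)$ be the positive root of $sz^2+(K+1+s)z=L$. Then $z(s)\le\phi'(s)$.

The equation defining $z(s)$ is equivalent to $(\log\ell)'(z)=s$. Therefore $g(s):=sz(s)-\log\ell(z(s))$ satisfies $g(0)=0$ and $g'(s)=z(s)$. It follows that $g\le\phi$.

The function $z(s)$ is continuous and tends to zero as $s\to\infty$. So there is $\lambda>0$ with $\eta\lambda(\bar z-z(\lambda))=\rho$. Put $z=z(\lambda)\in(0,\bar z)$ and $\sigma=\eta\lambda/\rho=1/(\bar z-z)$. Then

$$(\bar z-z)^{-\rho}\ell(z)^{-\eta}=\sigma^\rho e^{\eta g(\lambda)-\eta\lambda z}\le\sigma^\rho\exp\big(\rho-\eta\lambda\bar z+\eta\phi(\lambda)\big). \tag{7}$$

*Step 2: a lower bound for $I$.* Keep $L$ fixed. Let $S$ be a gamma variable with shape $\rho$ and scale $\sigma$, and let $E$ denote its expectation. Since $1+1/\rho=1/\eta$,

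$$ES=\eta\lambda,\qquad ES^2=\rho(\rho+1)\sigma^2=\eta\lambda^2. \tag{8}$$

Let $h$ be the polynomial of degree at most two with $h(0)=0$, $h(\lambda)=\phi(\lambda)$ and $h'(\lambda)=\phi'(\lambda)$. For $s\ge0$, the Hermite remainder formula gives

$$\phi(s)-h(s)=\tfrac16\,\phi'''(\xi)\,s(s-\lambda)^2\ge0$$

for some $\xi\ge0$. By (8), $E\phi(S)\ge Eh(S)=\eta h(\lambda)=\eta\phi(\lambda)$. Jensen's inequality now yields

$$I=\sigma^\rho\,E\exp\big(S/\sigma-S\bar z+\phi(S)\big)\ge\sigma^\rho\exp\big(\rho-\eta\lambda\bar z+\eta\phi(\lambda)\big).$$

Together with (7), this proves the lemma. □

**Proof of Theorem 1.** Fix $\varepsilon>0$. We reveal the data gradually and modify a current point $\theta\in\Theta$. The point starts at $\theta^*$ and always satisfies $Q(\theta)<y$.

Process the variables in topological order, and the rows of each variable in any fixed order. Before processing a variable, reveal all observations of the earlier variables. Conditionally on them, the count vectors of its rows are independent multinomials with known totals.

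Within a row $w$, maintain a set $A$ of open values, initially all of them. Two properties are preserved:

- The total count of $A$ is known, but its division within $A$ has not been revealed.
- The current chances $\theta_{wi}$, $i\in A$, are proportional to the true ones.

While $|A|\ge2$, choose $i\in A$ maximising $\partial Q/\partial\theta_{wi}$ at the current point, with $Q$ regarded as a ratio of polynomials in the entries of $\theta$. Let $z$ be the odds of $i$ against $A\setminus\{i\}$. Vary $z$ while fixing the total mass of $A$, the proportions within $A\setminus\{i\}$, and all other chances. The current value $z_*$ of these odds is the true one.

Both $E_\theta a$ and $E_\theta b$ are affine in $\theta_w$. Hence, as a function of $z$,

$$Q(z)=\frac{a_0+a_1z}{b_0+b_1z},\qquad Q'(z)=\frac{a_1b_0-a_0b_1}{(b_0+b_1z)^2},$$

with $b_0,b_1\ge0$ not both zero. The choice of $i$ gives $\kappa:=Q'(z_*)\ge0$. So $Q$ is nondecreasing and concave on $(0,\infty)$.

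Now reveal $L=n_{wi}$. Given the past, it is binomial with odds $z_*$, and the number of trials $N$ is the total count of $A$. Let $\ell$ be as in Lemma 1. We claim that $z>0$ can be chosen, as a function of the revealed data, so that $Q(z)<y$ and

$$\mathbb E\big[(y-Q(z))^{-\rho}\ell(z)^{-\eta}\,\big|\,\text{past}\big]\le(1+\varepsilon)\,(y-Q(z_*))^{-\rho}. \tag{9}$$

If $\kappa=0$, then $Q$ is constant, and we choose $z$ with $\ell(z)$ close to one. If $\kappa>0$, put $\bar z=z_*+(y-Q(z_*))/\kappa$. Concavity gives $y-Q(z)\ge\kappa(\bar z-z)$, and (9) follows from Lemma 1. Adopt this value of $z$ and remove $i$ from $A$. Later steps do not alter these odds.

When the row is finished, one value $i_0$ remains open. Factorise the multinomial likelihood along the successive binary splits. An extra observation of $i_0$ adds one failure to every split, which accounts for the exponent $-N-1$ in $\ell$. So the product of the factors $\ell(z)$ of this row is the normalised likelihood of the final $\theta_w$ after one observation of $i_0$ is added. By (1), it is at most $\pi_w(\theta_w)$.

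The total number of steps is the number $D$ of free parameters, which is not random. Iterating (9), the final point satisfies

$$\mathbb E\big[(y-Q(\theta))^{-\rho}\pi(\theta)^{-\eta}\big]\le(1+\varepsilon)^D\,(y-Q(\theta^*))^{-\rho}.$$

Let $\varepsilon\downarrow0$. □

**Proof of Theorem 2.** Put $\varepsilon=1/(2n)$. Given $\theta\in\Theta$, define $\tilde\theta$ as follows. In each row of the table of $C$, divide the chance of $c'$ (or of each class in $c'$) by $1+\varepsilon$, and give the released mass to $c''$. This divides $P_\theta(c',\mathbf f)$ by $1+\varepsilon$ and does not decrease $P_\theta(c'',\mathbf f)$. Hence

$$r(\tilde\theta)\le r(\theta)/(1+\varepsilon).$$

In a row with $n_w\ge1$, the value of $\pi_w$ decreases by a factor of at most $(1+\varepsilon)^{n_w+1}\le(1+\varepsilon)^{2n_w}$. In an empty row it remains one. The rows of $C$ have total count at most $n$, so $\pi(\tilde\theta)\ge\pi(\theta)/e$.

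Apply Theorem 1 with $Q=r$ and $y=(1+\varepsilon)r^*$. Suppose that $\underline r_\alpha>r^*$. If $r(\theta)<y$, then $r(\tilde\theta)<r^*$, so $\pi(\tilde\theta)<\alpha$ and $\pi(\theta)<e\alpha$. Since $r\ge0$, the infimum in (2) is then at least $y^{-\rho}(e\alpha)^{-\eta}$. Markov's inequality gives

$$\mathbb P(\underline r_\alpha>r^*)\le(e\alpha)^\eta\Big(\frac y{y-r^*}\Big)^\rho=(e\alpha)^\eta(2n+1)^\rho .$$

For $\eta=1-\sqrt{\log(2n+1)/(\beta-1)}$, the right-hand side equals

$$\exp\Big(-\big(\sqrt{\beta-1}-\sqrt{\log(2n+1)}\big)^2\Big)\le\delta.\qquad\square$$

**Proof of Corollary 1.** Take $Q(\theta)=E_\theta(u\,|\,\mathbf f)$, $Q^*=Q(\theta^*)$ and $y=Q^*+\rho/\eta$. For $Q<y$,

$$\Big(\frac{y-Q}{y-Q^*}\Big)^{-\rho}=\Big(1-\frac{\eta(Q-Q^*)}{\rho}\Big)^{-\rho}\ge e^{\eta(Q-Q^*)}.$$

So (2) gives $\mathbb E\exp\big(\eta(\underline E(u\,|\,\mathbf f)-Q^*)\big)\le1$. The sample space is finite, and we let $\eta\uparrow1$. □

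**Proof of Proposition 1.** Let $\pi(\theta)\ge\alpha$. Let $v_w$ be the total variation distance between $\theta_w$ and the padded frequencies attaining (1). The padding moves each frequency by at most $1/(n_w+1)$. With Pinsker's inequality, this gives

$$|\theta_{wi}-\hat\theta_{wi}|\le\frac1{n_w+1}+v_w,\qquad2\sum_w(n_w+1)v_w^2\le\beta. \tag{10}$$

These inequalities hold for any data. Under the hypotheses of the proposition they imply $\theta_{wi}\ge\gamma/2$, so $|\log(\theta_{wi}/\hat\theta_{wi})|\le(2/\gamma)(1/N+v_w)$.

A joint configuration uses $m+1$ distinct rows. By the Cauchy–Schwarz inequality, its log-probability changes by at most half the stated bound. The same then holds for every nonempty event, and the claim follows. □

**Proof of Theorem 3.** After cancellation, $r$ is the product, over $C$ and its children, of the chance selected by $(c',\mathbf f)$ divided by the chance selected by $(c'',\mathbf f)$. We also use this expression on the boundary of $\Theta$, wherever its denominator is positive.

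*(i)* For $0\le t\le k$, the function $lik''\,r^{-t}$ is proportional to a likelihood with modified counts. The counts of the numerator cells are lowered by $t$, and those of the denominator cells are raised by $t$. All remain nonnegative, so the relative frequencies are a maximiser on the closure of $\Theta$. For $t<k$, this maximiser has $r=R(t)$.

Write the maximum as $e^{-g(t)}$. Then $g$ is continuous on $[0,k]$, with $g(0)=0$, and differentiation gives $g'=\log R$.

Let $t$ now be the length of the interval $\{R>y\}$. Whenever $r(\theta)\le y$, we have $lik''(\theta)\le y^te^{-g(t)}$, which is the right-hand side of (5). Equality holds at any maximiser with $r\le y$ and $r^t=y^t$. Such a maximiser exists in every case:

- If $k=0$, some numerator cell has count zero, and there is a maximiser with $r=0$.
- If $t=0<k$, then $R(0)\le y$.
- If $0<t<k$, then $R(t)=y$.
- If $t=k>0$, then $R$ has a limit at $k$ that is at least $y$. This forces $k_j'=n_j'=k$ for some child. That row has no modified counts left, so its selected chance can be lowered freely until $r=y$.

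A boundary maximiser can be approached from within $\Theta\cap\{r\le y\}$, by moving into the interior and slightly lowering the selected chance of $c'$. This proves (5).

For the other two parts, put

$$M_i:=\prod_{s=0}^{i-1}\frac{R(s)}{r^*}\quad(0\le i\le k),\qquad M_i:=0\quad(i>k).$$

If $\underline r''_\alpha>r^*$, then the integral in (5) at $y=r^*$ is at least $\beta$. Since $R$ decreases, that integral is at most $\sum_{s=0}^{k-1}\log^+(R(s)/r^*)=\max_i\log M_i$. Hence

$$\underline r''_\alpha>r^*\quad\Longrightarrow\quad M_i\ge1/\alpha\ \text{ for some }1\le i\le k. \tag{11}$$

*(ii)* If $K$ is binomial with parameters $N$ and $p$, then, reading $0/0$ as $0$,

$$\mathbb E\frac{K^{\underline i}}{N^{\underline i}}\le p^i,\qquad\mathbb E\frac{(N+1)^{\overline i}}{(K+1)^{\overline i}}=\sum_{l=0}^N\binom{N+i}{l+i}p^l(1-p)^{N-l}\le p^{-i}.$$

Apply these bounds to the two rows of each child, which are independent given the observations of the earlier variables. Apply (6) to the class row, conditionally also on $k_0'+k_0''$. Successive conditioning in reverse topological order gives $\mathbb EM_i\le1$.

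Consider the integers $\lceil(1+1/\beta)^l\rceil$, for integers $l\ge0$ with $(1+1/\beta)^l\le n$. There are at most $1+(1+\beta)\log n$ of them. For $i$ as in (11), one of them, say $i_0$, lies in $[i\beta/(1+\beta),\,i]$. The sequence $\log M_0,\dots,\log M_k$ is concave and starts at zero, so

$$\log M_{i_0}\ge\frac{\beta^2}{1+\beta}\ge\beta-1.$$

Markov's inequality and a union bound prove (ii).

*(iii)* Let $T=(n_{wi})$ be the array of all counts. In a perfect graph, the parents of a node all belong to the family of its last parent. Its row totals are therefore margins of an earlier table, or equal to $n$ if it has no parents. Call an array *consistent* if it satisfies these linear equations. Generating the variables in topological order shows that the possible arrays are exactly the consistent nonnegative integer ones, and that

$$\mathbb P(T)=\prod_w\Big(n_w!\prod_i\frac{(\theta^*_{wi})^{n_{wi}}}{n_{wi}!}\Big). \tag{12}$$

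Let $\Delta$ be the count array of the observation $(c',\mathbf f)$ minus that of $(c'',\mathbf f)$. Adding $\Delta$ preserves consistency. Condition on the event that $T$ lies on a given line $\{T_0+u\Delta:u\in\mathbb Z\}$, and let $p(u)$ be the conditional mass function. Its support is an interval. By (12), at the array indexed by $u$,

$$M_i=p(u-i)/p(u).$$

Since $R$ decreases, $p$ is log-concave.

If no point of the support satisfies the conclusion of (11), there is nothing to prove on this line. Otherwise let $u$ be the smallest such point, with corresponding $i$. Log-concavity gives

$$\sum_{v\ge0}p(u+v)\le\frac{p(u)}{p(u-i)}\sum_{v\ge0}p(u-i+v)\le\alpha.$$

Averaging over the lines proves (iii). □

**Proof of Theorem 4.** Put $a=m^{1/3}$, and let $\mathbf f$ give the value 1 to every feature. For large $m$, set

$$P(c')=\tfrac34,\qquad P(F_j=0\,|\,c')=\frac{a+\sqrt a}m,\qquad P(F_j=0\,|\,c'')=\frac am .$$

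Then $r^*\le3e^{-\sqrt a}\to0$.

Condition on class counts $N'>N''\ge2$, an event of probability $\mathbb P(2\le B<n/2)$. The probability that some feature has two zeros within one class is $O(a^2/m)\to0$. In a class of size $N$, the number of features with exactly one zero is $(1+o(1))aN$ in probability.

For fixed $u,v>-1$, define

$$S(u,v):=\sup_\theta\,lik(\theta)\,P_\theta(c',\mathbf f)^uP_\theta(c'',\mathbf f)^v,\qquad h_N(u):=N\int_0^u\log\frac{N-1+t}{N+t}\,dt.$$

The supremum factorises over the rows. A feature row without zeros contributes one. A row of size $N$ with one zero and exponent $u$ contributes $e^{h_N(u)/N}$. The contribution of the class row does not depend on $m$. Hence, in probability,

$$a^{-1}\log S(u,v)\to h_{N'}(u)+h_{N''}(v). \tag{13}$$

For the LNCC, the normalised likelihood on $\{r\le2\}$ is at most $3S(0,1)/S(1,0)$. Integration gives

$$h_N(1)=-\sum_{i\ge1}\frac{N^{2-2i}}{i(2i-1)},$$

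which is strictly increasing in $N$. By (13), the bound tends to zero.

For the plain classifier, $lik\le2^tS(-t,t)$ on $\{r\le2\}$, for any $t\in(0,1)$. The derivative $h_N'(0)=N\log(1-1/N)$ is strictly increasing in $N$. So $h_{N'}(-t)+h_{N''}(t)<0$ for small $t$, and this bound also tends to zero.

In both cases, with conditional probability tending to one, every retained quantification has $r>2$. □

**Proof of Theorem 5.** Let $\psi(x):=\log\max\{|x|,1/2\}$, a 2-Lipschitz function, and let $Z$ be standard normal. Taylor expansion gives $E\psi(1+sZ)=-s^2/2+o(s^2)$ as $s\to0$. Fix $s\in(0,1)$ with $E\psi(1+sZ)=-4\kappa<0$. Let $\mu,c_0\in(0,1/2)$ be small constants, chosen below, and put

$$d=\Big\lfloor\frac{\log n}{4\log(2/\mu)}\Big\rfloor,\qquad k=\lfloor s^2\mu^2(1-\mu^2)n\rfloor .$$

Then $4^d\le n^{1/4}$ and $\mu^d\ge n^{-1/4}$. We prove the claim for all $\beta\le c_0d$, which suffices.

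*The network.* There are $d$ roots $H_j\in\{-1,1\}$, each with mean $\mu$. Each has $k$ binary children $F_{ji}$, which under $\theta^*$ are uniform whatever the value of $H_j$. The binary class has parents $H_1,\dots,H_d$, and

$$\theta^*_{c'|h}=\frac12+\frac14\Big(\frac34\mu^d-\prod_jh_j\Big).$$

This is a polytree with $d+2dk+2^d=O(n\log n)$ rows. The instance sets every $F_{ji}$ to 1 and leaves the $H_j$ unobserved. Thus $P_{\theta^*}(c'|\mathbf f)=\frac12-\mu^d/16$, and $r^*<1$.

Identify each binary row with one of its chances, and write $\theta_{ji|\pm}=P_\theta(F_{ji}=1\,|\,H_j=\pm1)$. Under any $\theta$, the $H_j$ are independent given $\mathbf f$. Their conditional means are $\tanh\xi_j(\theta)$, where

$$\xi_j(\theta)=\frac12\log\frac{P_\theta(H_j=1)}{P_\theta(H_j=-1)}+\frac12\sum_{i=1}^k\log\frac{\theta_{ji|+}}{\theta_{ji|-}} .$$

*Typical data.* Put $W_j=\sum_i(\hat\theta_{ji|+}-\hat\theta_{ji|-})$. With probability tending to one, all of the following hold:

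- (a) The rows of the $F_{ji}$ have $n_w\ge n/5$, and those of $C$ have $n_w\ge n^{3/4}/2$.
- (b) Every row has $|\hat\theta_w-\theta_w^*|\le\sqrt{2\log n/n_w}$.
- (c) The sum of $(\hat\theta_w-\frac12)^2$ over the $2dk$ rows of the $F_{ji}$ is at most $3dk/n$.
- (d) $\frac1d\sum_j\psi(1+W_j/\mu)\le-3\kappa$.

Claims (a) and (b) follow from the Chernoff and Hoeffding bounds and a union bound. For (c), condition on observations of the roots satisfying (a). The terms are then independent, with means at most $5/(4n)$ and variances $O(n^{-2})$, and Chebyshev's inequality applies.

For (d), note that the $W_j$ are independent and identically distributed. Given positive counts $n_\pm$ of the two values of $H_j$, the variable $W_j$ is a difference of two independent scaled binomials. It has mean zero and variance $k/(4n_+)+k/(4n_-)$, which tends to $s^2\mu^2$ in probability. So $W_j/\mu$ converges in law to $sZ$. Its second moment is bounded, because $\mathbb E[1/n_\pm;\,n_\pm>0]=O(1/n)$. Hence $\psi(1+W_j/\mu)$ has bounded variance, and its mean tends to $-4\kappa$. Since $d\to\infty$, Chebyshev's inequality gives (d).

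*The retained quantifications.* Assume (a)–(d), and let $\pi(\theta)\ge\alpha$. By (10), $\theta_w-\theta^*_w\to0$ uniformly in $w$ and in such $\theta$. In the rows of the $F_{ji}$, therefore,

$$\tfrac12\log(2\theta_w)=\hat\theta_w-\tfrac12+O\big((\hat\theta_w-\tfrac12)^2+1/n+v_w\big),$$

with an absolute constant. Since $k/n\le\mu^2$, the sum of the $v_w$ over these rows is at most

$$\sqrt{2dk}\,\sqrt{5\beta/(2n)}\le d\mu\sqrt{5c_0}.$$

The first term of $\xi_j$ equals $\mu+O(\mu^3)+o(1)$. Using (c), we obtain for large $n$

$$\frac1d\sum_j|\xi_j(\theta)-\mu-W_j|\le K_0\,\mu\,(\mu+\sqrt{c_0}),$$

where $K_0$ is an absolute constant. Choose $\mu$ and $c_0$ so that $K_0(\mu+\sqrt{c_0})\le\kappa$. Then (d) and the Lipschitz property give $\sum_j\psi(\xi_j/\mu)\le-\kappa d$. As $|\tanh\xi|\le\mu\,e^{\psi(\xi/\mu)}$, for large $n$,

$$\Big|\prod_j\tanh\xi_j(\theta)\Big|\le\mu^de^{-\kappa d}\le\frac{\mu^d}2 .$$

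Finally, by (a), (b) and (10), each entry of the class table is within $O(n^{-3/8}\sqrt{\log n})=o(\mu^d)$ of its true value. Consequently

$$P_\theta(c'|\mathbf f)\ge\frac12+\frac14\Big(\frac34-\frac12\Big)\mu^d-o(\mu^d)\ge\frac12+\frac{\mu^d}{32},$$

uniformly over all $\theta$ with $\pi(\theta)\ge\alpha$. Hence $\underline r_\alpha>1$. □
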